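# Diffusion k-Means and Operator Compression: The Worst-Case Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lafon and Lee justified k-means in diffusion space by showing that its distortion bounds the error of the coarse-grained random walk. We determine how many clusters the exact minimizer of this distortion needs, in the worst case, to compress the walk in operator norm. For reversible walks with $q$ non-trivial non-zero eigenvalues and any fixed error $0<\varepsilon\le 1/80$, the answer is $\exp(\Theta(\sqrt{q\log q}))$ as $q\to\infty$.

The lower bound comes from weighted graphs with $n$ nodes and $q\asymp\log^2n/\log\log n$, on which $2q$ clusters compress the diffusion operator with vanishing relative error. Yet at every diffusion time and for every $k\le n/2$, every optimal k-means partition loses an eigenvalue almost entirely, and its error is asymptotically that of a single cluster. A variant shows that, in the untruncated embedding, increasing $k$ can erase an arbitrarily sharp bottleneck that 2-means finds exactly.

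**Index Terms**

Diffusion maps, Clustering, Quantization, Graph coarsening, Markov processes, Lower bounds

## I. Introduction

A common way to simplify a large weighted graph is to embed its nodes by eigenvectors, cluster the embedded points, and merge each cluster into one node. The clustering step minimizes a sum of errors over all coordinates. The user of the reduced graph, however, often needs *each* dominant mode of the random walk to survive. This paper measures the gap between these two goals by the number of clusters needed to close it.

The positive theory is well developed. Meilă and Shi [2] treated lumpable chains. Lafon and Lee [1] passed to general reversible chains and bounded the residuals of the coarse-grained eigenvectors by the k-means distortion in diffusion space. E, Li and Vanden-Eijnden [3] derived a related clustering method from a Hilbert–Schmidt criterion, and the error of Markov state models is controlled by similar projection errors [4]. In graph coarsening, k-means costs are tied to spectral approximation in [5], [6], [7]. The guarantee of Jin, Loukas and JaJa [6], for example, applies when the cost is below one. Peng, Sun and Zanetti [8] proved that spectral k-means recovers the clusters of a well-clustered graph.

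Negative results are known as well. Nadler and Galun [9] showed that the first few eigenvectors can be inadequate for multiscale data. Cohen et al. [10] bounded from below the number of singular vectors needed to preserve a k-means problem. Kiriukhin [11] separated partitions from unconstrained spectral compression on a six-state chain, and Lederman et al. [12] showed that Lloyd's iteration can stall in high dimensions. In these works the fault lies with the embedding, the restriction to partitions, or the optimizer (Table I).

Suppose that all three faults are absent: the embedding is exact, a small and accurate partition exists, and k-means is solved to global optimality. Must some moderate $k$ then give an accurate coarse walk? If not, how large must $k$ be? To our knowledge, no superpolynomial lower bound was known for this question.

| Work | Source of failure |
|---|---|
| [9], [10] | too few coordinates are kept |
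| [11] | partitions are weaker than general subspaces |
| [12] | the iteration stops at a poor fixed point |
| This paper | the objective itself, for all $k\le n/2$ on one graph |

TABLE I. Obstructions to clustering and coarse-graining

We make two contributions. The first is a family of walks of rank $q+1$ on which $2q$ clusters suffice, while optimal diffusion k-means needs $\exp(\Omega(\sqrt{q\log q}))$. That a quantizer may neglect one direction in favor of others is familiar from reverse water-filling [13]. The difficulty is to make it neglect a leading eigenvector over a very long range of $k$, in a point cloud that is the diffusion map of a non-negative kernel. The second contribution is an upper bound for every reversible walk of rank $q+1$. At fixed accuracy, it matches the lower bound up to a constant factor in the exponent.

Section II fixes the notation and Section III states the results. Section IV builds the examples, and Section V discusses their scope. The proofs of two lemmas and of the upper bound are in the Appendix.

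## II. Distortion and compression error

### A. Diffusion coordinates and the coarse walk

Let $\Omega$ be the $n$ nodes of a connected graph with symmetric weights $w(x,y)\ge0$. Its random walk $P$ has transition probabilities proportional to $w(x,y)$, $t$-step probabilities $p_t(x,y)$, and stationary distribution $\phi_0$. Norms of functions and operators on $\Omega$ refer to $L^2(\phi_0)$. We write $\log$ for the base 2 logarithm, $[m]=\{1,\dots,m\}$, and $c,C$ for positive absolute constants.

Let $q=\operatorname{rank}P-1$. Let $1=\lambda_0\ge|\lambda_1|\ge\dots\ge|\lambda_q|>0$ be the non-zero eigenvalues, with orthonormal right eigenvectors $\psi_0\equiv1,\psi_1,\dots,\psi_q$. For an integer $t\ge1$, the diffusion map

$$\Psi_t(x)=\big(\lambda_1^t\psi_1(x),\dots,\lambda_q^t\psi_q(x)\big)$$

reproduces diffusion distances exactly. We call $q$ the *diffusion dimension*.

Given a partition $\{S_i\}$ of $\Omega$, let $\Pi$ be the orthogonal projection that replaces a function by its $\phi_0$-weighted mean on each cluster. The coarse transition matrix $\widetilde P$ of [1] represents $\Pi P^t\Pi$ on the range of $\Pi$, and the coarse-grained eigenvectors are the functions $\Pi\psi_l$. If $c(S_i)$ is the weighted centroid of $\Psi_t$ over $S_i$, the distortion is

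$$\mathcal D=\sum_i\sum_{x\in S_i}\phi_0(x)\,|\Psi_t(x)-c(S_i)|^2=\|(I-\Pi)P^t\|_{\rm HS}^2 .\tag{1}$$

### B. Measuring the error

*Definition 1:* Let $\mathcal D_k$ be the least distortion of a partition with at most $k$ clusters. Any such partition attaining $\mathcal D_k$ is *$k$-optimal*. The *compression error* of a partition is the operator norm

$$\mathcal E=\|P^t-\Pi P^t\Pi\| .$$

The two terms in $P^t-\Pi P^t\Pi=(I-\Pi)P^t+\Pi P^t(I-\Pi)$ have orthogonal ranges. Hence

$$\mathcal E^2\le2\|(I-\Pi)P^t\|^2\le2\mathcal D.\tag{2}$$

The residual of a coarse-grained eigenvector is $\Pi(\Pi P^t\Pi-P^t)\psi_l$, so Equation 2 contains Theorem 2 of [1]. Residuals alone cannot serve as the goal, since they all vanish for the partition with one cluster. That partition has $\mathcal E=|\lambda_1|^t$.

In our examples $P$ is positive semi-definite. We then write $\widetilde\lambda_0\ge\widetilde\lambda_1\ge\cdots$ for the eigenvalues of $\widetilde P$, padded with zeros. Weyl's inequality gives $|\lambda_l^t-\widetilde\lambda_l|\le\mathcal E$.

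## III. The number of clusters required by diffusion k-means

### A. A graph that k-means cannot halve

*Theorem 2:* Let $\lambda=1/40$ and $0<\rho\le1$. For every $q\ge q_0(\rho)$ there is a graph with positive weights, constant degree and diffusion dimension $q$ such that

$$\frac c\rho\sqrt{q\log q}\le\log n\le\frac C\rho\sqrt{q\log q},\qquad\lambda_1=\dots=\lambda_{q-1}=\lambda,\qquad\lambda_q=\rho\lambda,$$

and the following statements hold for every $t\ge1$.

(a) A partition with $2q$ clusters has $\mathcal E\le q^{-1/10}\lambda^t$.

(b) For every $k\le n/2$, every $k$-optimal partition has

$$\widetilde\lambda_q\le\frac Cq\,\lambda_q^t\qquad\text{and}\qquad\mathcal E\ge\Big(1-\frac Cq\Big)\lambda_q^t .$$

(c) There is a fixed $\pm1$-valued eigenvector $\sigma$ with eigenvalue $\lambda_q$ such that, for $q\le k\le n/2$, every partition with at most $k$ clusters satisfies

$$\|\Pi\sigma\|^2\le\frac Cq+\frac{\mathcal D-\mathcal D_k}{\rho^2\lambda^{2t}} .$$

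The main case is $\rho=1$, where all $q$ eigenvalues coincide. Changing $t$, or dropping the factors $\lambda_l^t$, then only rescales the embedding. The truncation rule of [1] keeps all $q$ coordinates at every relative precision below one. Thus no choice of time, precision or $k\le n/2$ repairs the failure.

### B. A matching upper bound

*Theorem 3:* For every connected graph of diffusion dimension $q\ge2$, every $t\ge1$ and every $0<\varepsilon<1$, there is a $k$ with

$$\log k\le\frac C\varepsilon\sqrt{q\log q\cdot\log\log(4/\varepsilon)}$$

such that every $k$-optimal partition has $\mathcal E\le\varepsilon$.

Let $K(q,\varepsilon)$ be the least $K$ such that, for every connected graph of diffusion dimension $q$ and every $t$, some $k$-optimal partition with $k\le K$ has $\mathcal E\le\varepsilon$. Theorem 2 with $t=1$ and $\rho=80\varepsilon$, together with Theorem 3, gives the following.

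*Corollary 4:* For $0<\varepsilon\le1/80$ and $q\ge q_0(\varepsilon)$,

$$\frac c\varepsilon\sqrt{q\log q}\;\le\;\log K(q,\varepsilon)\;\le\;\frac C\varepsilon\sqrt{q\log q\cdot\log\log(4/\varepsilon)} .$$

In terms of $n$, the critical dimension is $\log^2n/\log\log n$. If $q$ is of smaller order, optimal k-means reaches any fixed accuracy with $n^{o(1)}$ clusters. At that order, it can require more than $n/2$.

### C. Losing a bottleneck

The lost eigenvalue can also be isolated and close to one.

*Theorem 5:* Fix $0<\delta<1/2$ and $t\ge1$. There is a constant $C'=C'(\delta,t)$ such that, for every sufficiently large $q$, some graph of diffusion dimension $q$ has

$$\log n\ge\sqrt{q\log q}/C',\qquad\lambda_1=1-\delta,\qquad\lambda_2=\dots=\lambda_q=\delta/40,$$

and the following properties. The 2-optimal partition has $\widetilde\lambda_1=\lambda_1^t$ and $\mathcal E=(\delta/40)^t$. For every $k$ with $C'q\le k\le n/C'$, every $k$-optimal partition has $\widetilde\lambda_1\le(\delta/40)^t+C'/q$.

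This example depends on using the full map $\Psi_t$. Keeping only its first coordinate would remove the failure.

## IV. Construction of the examples

Each node will carry a block label, a sign $\sigma$, and a string $z$. Doubling the number of clusters in a block buys one more bit of information about a node. We arrange that this bit is always better spent on $z$ than on $\sigma$.

### A. A product of simplices

Fix an integer $h\ge40$ and $0<\rho\le1$, and put

$$\theta=\frac h{2^h-1},\qquad A=\frac{4\rho^2}\theta .$$

Throughout the construction, $q$ is sufficiently large in terms of $h$ and $\rho$. Let $N=2^\ell$ be the least power of two that is at least $\sqrt{Aq\log q}$, and let $R=\lfloor q/(4N)\rfloor$. Let $\ell_1,\dots,\ell_r$ be the list $h,h+1,\dots,\ell-1$, followed by $R$ copies of $\ell$. Set

$$n_i=2^{\ell_i},\qquad\theta_i=\frac{\ell_i}{n_i-1}\le\theta,\qquad L=\sum_i\ell_i .$$

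Since $\ell\sim\frac12\log q$ and $L\sim R\ell$, we have

$$\frac1{20}\le\frac L{\sqrt{q\log q/A}}\le\frac14,\qquad\sum_i\frac1{n_i}\le2^{1-h}+\frac1{4A\log q}\le2^{-21}.\tag{3}$$

Every element of

$$T=\{0\}\cup\{h,h+1,\dots,L-h\}\cup\{L\}$$

is the sum of a sublist of the $\ell_i$. By taking complements, it suffices to check this for $h\le s\le L/2$. Subtract copies of $\ell$ from $s$ until the remainder lies in $[h,h+\ell-1]$. There are enough copies because $R\ell\ge L/2$. A remainder below $\ell$ is on the list, and any other remainder is $h+e$ with $h<e<\ell$.

For each $i$, take the vertices $\xi_i(u)$, $u\in[n_i]$, of a centered regular simplex with

$$\langle\xi_i(u),\xi_i(u')\rangle=\theta_i\,(n_i\mathbf 1_{u=u'}-1).$$

For $z\in\prod_i[n_i]$, let $\xi(z)=\bigoplus_i\xi_i(z_i)$, so that $|\xi(z)|^2=L$. Put $Z=\{\pm1\}\times\prod_i[n_i]$, with points $(\sigma,z)$. For a non-empty $S\subset Z$, define

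$$j(S)=|Z|/|S|,\qquad b(S)=\mathbb E_S\,\sigma,\qquad g(S)=|\mathbb E_S\,\xi|^2,$$

where $\mathbb E_S$ is the uniform average over $S$. The variance of $\xi$ on $S$ is $L-g(S)$.

Let $\Gamma$ be the piecewise linear function on $(0,\infty)$ through the points $(2^s,s)$, $s\in\mathbb Z$. Let $\Gamma_*$ be the piecewise linear function on $[1,\infty)$ through the points $(2^s,s)$, $s\in T$, with its last piece extended to the right. Both are concave, and they agree on $[2^h,2^{L-h}]$.

*Lemma 6:* Every non-empty $S\subset Z$ satisfies

$$\text{(i)}\quad g+\tfrac12b^2\le\Gamma(j),\qquad\qquad\text{(ii)}\quad g+\tfrac\theta2b^2\le\Gamma_*(j).$$

Equality holds when $S$ is obtained by fixing some coordinates of $z$ and leaving $\sigma$ free. The lemma concerns a weighted, large-alphabet version of the minimum average distance problem of Ahlswede and Katona [14]. It is proved in Appendix A.

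### B. From the point cloud to a random walk

Let $\Omega=[q]\times Z$ with the uniform measure, so that $n=q\,2^{L+1}$. We call $\{a\}\times Z$ a *block*. Let $H$ be the $(q-1)$-dimensional space of mean-zero functions on $[q]$, with inner product $\frac1q\sum_yf(y)f'(y)$. The next lemma, proved in Appendix B, places one copy of the product of simplices in $H$ for each block.

*Lemma 7:* There is a map $F:\Omega\to H$ of the form $F(a,\sigma,z)=c_a+v_a(z)$ such that:

1) $\langle v_a(z),v_a(z')\rangle=A\langle\xi(z),\xi(z')\rangle$ and $\mathbb E_zv_a(z)=0$;
2) $|c_a-c_{a'}|^2\ge q$ for $a\ne a'$;
3) $\mathbb EF=0$, and $\mathbb E\langle F,f\rangle^2=|f|^2$ for all $f\in H$;
4) $\mathbb E_{a,z}\langle v_a(z),f\rangle^2\le4q^{-2/9}|f|^2$ for all $f\in H$;
5) $\langle F(x),F(x')\rangle\ge-36$ for all $x,x'\in\Omega$.

For $\lambda,\mu>0$ with $\mu+36\lambda<1$, define

$$w(x,x')=1+\mu\,\sigma\sigma'+\lambda\langle F(x),F(x')\rangle .\tag{4}$$

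By Property 5 these weights are positive, and by Property 3 every degree equals $n$. The sign is independent of $F$. So $1$, $\sigma$ and the coordinates of $F$ in an orthonormal basis of $H$ are orthonormal functions on $\Omega$, and Equation 4 is a spectral decomposition. The walk has eigenvalue $\mu$ on $\sigma$, eigenvalue $\lambda$ on the $q-1$ coordinates of $F$, and no other non-trivial non-zero eigenvalue.

Up to an isometry, $\Psi_t=(\mu^t\sigma,\lambda^tF)$. Writing $\mathcal D^F$ for the distortion of $F$ alone, we get

$$\mathcal D=\lambda^{2t}\mathcal D^F+\mu^{2t}\big(1-\|\Pi\sigma\|^2\big).\tag{5}$$

### C. The optimal partitions

We now determine the optimal distortion up to $O(1/q)$. The lower bound charges a price for each cluster, as in the Lagrangian relaxation of Jain and Vazirani [15].

*Proposition 8:* Suppose that either

- $W=A\theta/2$ and $q\le k\le n/2$, or
- $W=A/2$ and $2^hq\le k\le2^{-h-1}n$.

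Put $\Delta_k=A(L-\Gamma_*(k/q))$. Every partition with at most $k$ clusters satisfies

$$\mathcal D^F\ge\Delta_k+W\|\Pi\sigma\|^2,$$

and some such partition has $\Pi\sigma=0$ and $\mathcal D^F\le\Delta_k+Ah/q$.

*Proof:* Use $\Gamma_*$ in the first case and $\Gamma$ in the second. Let $j\mapsto\alpha+\tau j$ be the line extending a piece of this function that contains $k/q$. By concavity the line dominates the function, and $\alpha+\tau k/q=\Gamma_*(k/q)$. We have $0<\tau\le1$, and evaluating at $j=1$ gives $\alpha\ge-1$.

Put $\Theta=(\sqrt W\sigma,F)$ and $V=AL+W-A\alpha$. A non-empty subset $S$ of one block has mass $1/(qj)$, where $j=j(S)$. By Property 1 and Lemma 6, the variance of $\Theta$ on $S$ is

$$AL+W-Ag-Wb^2\ge V-A\tau j .$$

Hence, for every point $p$ of the ambient space,

$$\sum_{x\in S}\phi_0(x)\big(|\Theta(x)-p|^2-V\big)\ge-\frac{A\tau}q .\tag{6}$$

Equation 6 extends to every $S\subset\Omega$. Indeed, discarding the nodes with $|\Theta(x)-p|^2\ge V$ can only decrease its left side. Distinct blocks are at distance at least $\sqrt q-2\sqrt{AL}$, whereas $V\le A(L+2)=o(q)$. The remaining nodes therefore lie in one block. If none remain, the inequality is trivial.

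Sum Equation 6 over the clusters, with $p$ the centroid of each. This yields

$$\mathcal D^F+W(1-\|\Pi\sigma\|^2)\ge V-A\tau k/q=\Delta_k+W,$$

which is the lower bound.

For the construction, write $k/q=(1-\omega)2^s+\omega2^{s'}$, where $s<s'$ are consecutive in $T$ and $0\le\omega\le1$. Fixing a set of coordinates whose $\ell_i$ sum to $s$ cuts a block into $2^s$ clusters. On each of them $\sigma$ has mean zero and $F$ has variance $A(L-s)$. Use $s'$ in $\lfloor\omega q\rfloor$ blocks and $s$ in the others. This gives at most $k$ clusters and $\mathcal D^F\le\Delta_k+A(s'-s)/q$. Finally, $s'-s\le h$. ∎

If $(\mu/\lambda)^{2t}\le W/2$, then Equation 5 and Proposition 8 show that every partition with at most $k$ clusters obeys

$$\frac W2\|\Pi\sigma\|^2\le\frac{\mathcal D-\mathcal D_k}{\lambda^{2t}}+\frac{Ah}q .\tag{7}$$

*Proof of Theorem 2:* Take $h=40$, $\lambda=1/40$ and $\mu=\rho\lambda$. Equation 3 gives the bounds on $\log n$.

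For (a), partition the nodes by $(a,\sigma)$. Then $I-\Pi$ annihilates $1$ and $\sigma$, and maps $\langle F,f\rangle$ to $\langle v_a(z),f\rangle$. By Property 4, $\|(I-\Pi)P^t\|\le2q^{-1/9}\lambda^t$. Equation 2 now gives (a) for large $q$.

For (c), use the first case of Proposition 8. There $W/2=\rho^2\ge\rho^{2t}$ for all $t\ge1$, so Equation 7 applies, and $Ah/\rho^2\le2^{42}$.

For (b), note that $\widetilde\lambda_q=0$ if $k\le q$. In general, $\Pi P^t\Pi$ is the sum of an operator of rank at most $q$ and a rank-one operator of norm $\mu^t\|\Pi\sigma\|^2$. So $\widetilde\lambda_q\le\mu^t\|\Pi\sigma\|^2$. Now apply (c) and Weyl's inequality. ∎

*Proof of Theorem 5:* Take $\rho=1$, $\mu=1-\delta$ and $\lambda=\delta/40$. Choose $h\ge40$ so that $1/\theta\ge(\mu/\lambda)^{2t}$. Equation 3 gives the bound on $\log n$.

With at most two clusters, $\sum_{l\ge1}\|\Pi\psi_l\|^2\le1$. Since $\mu>\lambda$, the distortion $\sum_{l\ge1}\lambda_l^{2t}(1-\|\Pi\psi_l\|^2)$ is smallest exactly when $\Pi\sigma=\sigma$. This partition has $\widetilde\lambda_1=\mu^t$ and $\mathcal E=\lambda^t$.

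In the second case of Proposition 8 we have $W/2=1/\theta$. Equation 7 gives $\|\Pi\sigma\|^2\le4h/q$ for every $k$-optimal partition. Thus $\widetilde\lambda_1\le\lambda^t+\mu^t\|\Pi\sigma\|^2\le\lambda^t+4h/q$. ∎

## V. Discussion

The equivalence between clustering and compression proposed in [1] holds in Hilbert–Schmidt norm: the decomposition behind Equation 2 puts the squared error between $\mathcal D$ and $2\mathcal D$. Our results measure the cost of asking the same objective to preserve every mode. The number of clusters can rise from $2q$ to $\exp(\Theta(\sqrt{q\log q}))$, and at fixed accuracy it rises no further.

The exponent comes from the positivity of the transition probabilities. At fixed accuracy, positivity forces the optimal distortion down to $O(q\log q/\log k)$ once $k$ exceeds about $q^2$. While a mode is still missing, each constant factor in $k$ removes a constant amount of distortion. These two facts conflict when $\log^2k$ is much larger than $q\log q$, and the examples sustain the failure up to that order.

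The results have several limits. They are worst-case and asymptotic, and the constants in the examples are very large. The lower bounds cover exact minimizers and, by Theorem 2(c), partitions within a small additive error of the minimum. They do not cover all constant-factor approximations or all fixed points of Lloyd's iteration. The upper bound uses the exact rank of $P$ and provides one good value of $k$, not all larger values. A factor $\sqrt{\log\log(4/\varepsilon)}$ remains between the two sides of Corollary 4.

## Appendix

### A. Proof of Lemma 6

Number the coordinates of $Z$ by $0,1,\dots,r$, with $0$ for the sign. For a probability distribution $\nu$ on $Z$ with marginals $\nu_i$, let $b=\mathbb E_\nu\sigma$ and

$$g_0=\tfrac12b^2,\qquad\chi_i=n_i\sum_u\nu_i(u)^2-1,\qquad g_i=|\mathbb E_\nu\xi_i|^2=\theta_i\chi_i\quad(i\ge1).$$

For a set $J$ of coordinates, put $g_J=\sum_{i\in J}g_i$. Let $D_J$ be the relative entropy, in bits, of the joint marginal on $J$ with respect to the uniform distribution. It is superadditive over disjoint sets of coordinates. The standard entropy inequalities used below can be found in [13].

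If $\nu$ is uniform on $S$, its density has squared norm $j$. Centered functions of different coordinates are orthogonal, so Bessel's inequality gives

$$b^2+\sum_i\chi_i\le j-1 .\tag{8}$$

*Step 1: one coordinate.* Let $\nu$ be arbitrary. For $i\ge1$, put $\eta_i=1-\max_u\nu_i(u)$, and call $i$ *heavy* if $\eta_i<1/4$. All other coordinates, including $0$, are *light*. We claim that

$$g_i\le0.8\,D_i\qquad(i\text{ light}),\tag{9}$$

$$g_i\le\ell_i(1-\eta_i)\quad\text{and}\quad g_i\le D_i-10\eta_i+2^{14}/n_i\qquad(i\text{ heavy}).\tag{10}$$

For $i=0$, Equation 9 follows from Pinsker's inequality $D_0\ge b^2/(2\ln2)$.

For a light $i\ge1$, the density $n_i\nu_i$ is at most $X=3n_i/4$. The function

$$\frac{x\ln x-x+1}{(x-1)^2}=\int_0^1\frac{1-s}{1+s(x-1)}\,ds$$

is decreasing, so $D_i\ln2\ge\chi_i(\ln X-1)/X$. As $n_i\ge2^{40}$,

$$g_i\le\frac34\cdot\frac{n_i}{n_i-1}\cdot\frac{\ln n_i}{\ln n_i-\ln(4e/3)}\,D_i\le0.8\,D_i .$$

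For a heavy $i$, we have $g_i\le\ell_i\sum_u\nu_i(u)^2\le\ell_i(1-2\eta_i+2\eta_i^2)$. This gives the first bound in Equation 10. The second is clear if $\eta_i=0$. Otherwise, Fano's inequality gives $D_i\ge\ell_i(1-\eta_i)-\eta_i\log(e/\eta_i)$, and so

$$D_i-g_i-10\eta_i\ge\eta_i\big[\ell_i(1-2\eta_i)-\log(e/\eta_i)-10\big].$$

If $\eta_i\ge1/\ell_i$, the bracket is at least $\ell_i/2-\log(e\ell_i)-10>0$. If $\eta_i<1/\ell_i$, it is at least $\log(n_i\eta_i/2^{14})$. The right side is then at least $-2^{14}/n_i$, because $x\log x\ge-1$. This proves the claim.

By Equation 3, $\sum_i2^{14}/n_i<0.01$. Therefore, for every $\nu$ and every $J$,

$$g_J(\nu)\le D_J(\nu)+0.01 .\tag{11}$$

*Step 2: a counterexample to (i) lies almost entirely in a subcube.* Let $\nu$ be uniform on $S$. Let $I$ and $J$ be its heavy and light coordinates, and put $\eta=\sum_{i\in I}\eta_i$. Suppose that $g_I+g_J>\Gamma(j)$. The relative entropy of $\nu$ is $\log j$, and $\Gamma(j)\ge\log j-0.09$. Equations 9 and 10 thus give

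$$\sum_{i\in I}D_i+D_J-0.09<g_I+g_J\le\sum_{i\in I}D_i-10\eta+0.01+0.8\,D_J .$$

It follows that $10\eta+0.2D_J<0.1$. In particular,

$$\eta<0.01,\qquad D_J<0.5,\qquad g_J<0.4 .$$

Let $Q\subset Z$ be the subcube in which each heavy coordinate takes its most likely value. Put $s=\sum_{i\in I}\ell_i$, $\eta'=\nu(Z\setminus Q)\le\eta$ and $u=|Q|/|S\cap Q|\ge1$. Then $j=2^su(1-\eta')$. Since $\Gamma(2x)=\Gamma(x)+1$ and $\Gamma'(x)\le2/x$,

$$\Gamma(j)\ge s+\Gamma(u)+2\ln(1-\eta')\ge s+\Gamma(u)-3\eta .$$

Equation 10 gives $g_I\le s-40\eta$, so $g_J>\Gamma(u)+37\eta$. As $g_J<0.4$, this forces $u<2$, and hence

$$g_J>u-1+37\eta .\tag{12}$$

*Step 3: the contradiction.* Let $\nu'$ be uniform on $S\cap Q$. Bessel's inequality inside $Q$ gives $g_J(\nu')\le(u-1)/2$. If $\eta'=0$, this already contradicts Equation 12.

Otherwise, write $\nu=(1-\eta')\nu'+\eta'\nu''$. The entropy of a mixture of two distributions exceeds the average of their entropies by at most one bit. So $\eta'D_J(\nu'')\le D_J(\nu)+1\le1.5$, and Equation 11 gives $g_J(\nu'')\le2/\eta'$. Now $g_J$ is the squared norm of a linear function of the distribution. Therefore

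$$g_J(\nu)\le2g_J(\nu')+2\eta'^2g_J(\nu'')\le u-1+4\eta,$$

which contradicts Equation 12. This proves (i).

*Step 4: proof of (ii).* For $j\le2^h$ we have $\Gamma_*(j)=\theta(j-1)$, and Equation 8 suffices. For $2^h\le j\le2^{L-h}$, use (i).

For $j\ge2^{L-h}$ we have $|S|\le2^{h+1}$. At most $|S|(1-|b|)/2$ strings occur in $S$ with both signs. Two independent uniform points of $S$ therefore share their string with probability at most $(2-|b|)/|S|$. Distinct strings satisfy $\frac12|\xi(z)-\xi(z')|^2\ge\min_i\theta_in_i=\theta2^h$. Hence

$$L-g=\tfrac12\,\mathbb E|\xi(z)-\xi(z')|^2\ge\theta2^h\Big(1-\frac{2-|b|}{|S|}\Big)\ge\theta2^h(1-2^{-L}j)+\frac\theta2b^2 .$$

The affine function $L-\theta2^h(1-2^{-L}j)$ equals $L-h$ at $j=2^{L-h}$ and $L$ at $j=2^L$. It is thus the last piece of $\Gamma_*$. ∎

### B. Proof of Lemma 7

*Step 1: one block.* Put $m_i=\lceil qA\theta_i/(16n_i)\rceil$. Separating the entries $h,\dots,\ell-1$ from the $R$ copies of $\ell$, we find

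$$\frac1q\sum_in_im_i\le\frac14\sum_{e\ge0}\Big(1+\frac e{40}\Big)2^{-e}+\frac{AR\ell}{16(N-1)}+\frac{(R+1)N}q\le0.52+\frac1{64}+\frac14+o(1)<1 .$$

We can therefore choose disjoint sets $Y_{i,u}\subset[q]$ of size $m_i$, for $i\in[r]$ and $u\in[n_i]$. Let $Y_i=\bigcup_uY_{i,u}$, and define

$$v(z)=\sum_i\beta_i\big(n_i\mathbf 1_{Y_{i,z_i}}-\mathbf 1_{Y_i}\big),\qquad\beta_i=\Big(\frac{qA\theta_i}{n_im_i}\Big)^{1/2}\le4 .$$

Then $v(z)\in H$, $v(z)\ge-4$ pointwise, and $\mathbb E_zv(z)=0$. Moreover,

$$\langle v(z),v(z')\rangle=A\sum_i\theta_i(n_i\mathbf 1_{z_i=z_i'}-1).$$

So Property 1 holds for $v_a(z)=v(z)\circ\pi_a$, whatever the permutations $\pi_1,\dots,\pi_q$ of $[q]$.

*Step 2: spreading the blocks.* Let $\kappa(y,y')=\mathbb E_z[v(z)(y)\,v(z)(y')]$. It equals $\beta_i^2(n_i\mathbf 1_{u=u'}-1)$ on $Y_{i,u}\times Y_{i,u'}$ and vanishes elsewhere. Its entries are bounded by $16N$ in absolute value, its row sums are zero, and its absolute row sums are at most $32q$.

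The covariance operator $\Sigma f=\mathbb E_{a,z}\langle v_a(z),f\rangle v_a(z)$ on $\mathbb R^q$ has the matrix

$$\Sigma(y,y')=\frac1{q^2}\sum_a\kappa(\pi_ay,\pi_ay').$$

Its diagonal entries are at most $16N/q$.

Choose the $\pi_a$ independently and uniformly. For $y\ne y'$, the terms $\kappa(\pi_ay,\pi_ay')$ are independent, with mean $O(N/q)$ and variance $O(N)$. Bernstein's inequality [16] states that the average of $q$ independent centered variables, bounded by $B$ and with variance at most $s^2$, exceeds $x$ in absolute value with probability at most $2\exp(-qx^2/(2s^2+2Bx/3))$. For $x=q^{-2/9}$ this is at most $2\exp(-cq^{5/9}/N)$, which is $o(q^{-2})$ because $N=q^{1/2+o(1)}$.

By a union bound, we can fix permutations such that, entrywise,

$$|\Sigma|\le\zeta(I+U),\qquad\zeta=2q^{-2/9},$$

where $U$ is the matrix with all entries $1/q$. Hence $\|\Sigma\|\le2\zeta$, which is Property 4.

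*Step 3: making the cloud isotropic.* Let $M=(I-\Sigma)^{1/2}$. Since $\Sigma\mathbf 1=0$, the symmetric matrix $M$ fixes the constants and preserves $H$. The binomial series reads $M=I-\sum_{e\ge1}\gamma_e\Sigma^e$, with $\gamma_e\ge0$ and $\sum_e\gamma_e=1$. Because $U^2=U$, we have $|\Sigma^e|\le(2\zeta)^e(I+U)$ entrywise. For $2\zeta\le1/2$ it follows that $M\ge I-2\zeta(I+U)\ge-U$ entrywise.

Define $c_a=M(q\mathbf 1_{\{a\}}-\mathbf 1)$, so that $c_a\ge-2$ pointwise. Since $M^2\succeq I/2$ and $|q\mathbf 1_{\{a\}}-q\mathbf 1_{\{a'\}}|^2=2q$, Property 2 holds.

The $c_a$ sum to zero, and $\langle c_a,f\rangle=(Mf)(a)$ for $f\in H$. Thus $\mathbb EF=0$ and

$$\mathbb E\langle F,f\rangle^2=|Mf|^2+\langle f,\Sigma f\rangle=|f|^2,$$

which is Property 3.

Finally, each $F(x)$ is a mean-zero function on $[q]$ bounded below by $-6$. So $0\le\langle F(x)+6,F(x')+6\rangle=\langle F(x),F(x')\rangle+36$, which is Property 5. ∎

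### C. Proof of Theorem 3

The first lemma combines two classical tools, Carathéodory's theorem and Maurey's sampling argument [17].

*Lemma 9:* Let $d=\binom{q+2}2$. For every integer $s\ge1$, $\mathcal D_{d^s}\le q/s$.

*Proof:* The vectors $(\psi_i(y)\psi_l(y))_{0\le i\le l\le q}$ lie in an affine space of dimension $d-1$. By Carathéodory's theorem, there is a probability measure $\nu$ on at most $d$ nodes for which $\psi_0,\dots,\psi_q$ remain orthonormal. Put $\psi=(\psi_1,\dots,\psi_q)$ and

$$\nu_x(y)=\nu(y)\frac{p_t(x,y)}{\phi_0(y)}=\nu(y)\sum_{l=0}^q\lambda_l^t\psi_l(x)\psi_l(y).$$

Then $\nu_x$ is a probability measure, the mean of $\psi$ under $\nu_x$ is $\Psi_t(x)$, and $\sum_x\phi_0(x)\nu_x=\nu$.

The average of $\psi$ over $s$ independent samples from $\nu_x$ has expected squared distance at most $\mathbb E_{\nu_x}|\psi|^2/s$ from $\Psi_t(x)$. The mean of this bound over $x$ is $q/s$. There are at most $d^s$ possible averages in total. Assign each node to the nearest one. ∎

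The second lemma separates scales in the manner of Bilu and Linial's converse to the expander mixing lemma [18].

*Lemma 10:* Let $0<\varepsilon<1$ and $m=\lceil8+2\log(1/\varepsilon)\rceil$. If a partition has $\mathcal E>\varepsilon$, then its clusters can each be split into at most $m+1$ parts so that $\mathcal D$ decreases by at least $\varepsilon^2/96$.

*Proof:* Let $B=P^t(I-\Pi)$. Let $\alpha$ be the maximum of $\|Bf\|$ over unit vectors $f$ taking at most $m+1$ values. Refine the partition by the level sets of a maximizer $f$, and let $\Pi'$ be the new projection. Since $\Pi'f=f$, Equation 1 shows that the distortion decreases by

$$\|P^t(\Pi'-\Pi)\|_{\rm HS}^2\ge\|P^t(\Pi'-\Pi)f\|^2=\alpha^2 .$$

It remains to bound $\alpha$ from below. First let $f$ be any function with values in $\{0\}\cup\{2^e:e\in\mathbb Z\}$. For $i\in\mathbb Z$, put

$$f_i=\min(f,2^{m(i+1)})-\min(f,2^{mi}).$$

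Each $f_i$ is non-negative and takes at most $m+1$ values. Also $\sum_if_i=f$, so $\sum_i\|f_i\|^2\le\|f\|^2$.

In the expansion $\|Bf\|^2=\sum_{i,i'}\langle Bf_i,Bf_{i'}\rangle$, the terms with $|i-i'|\le1$ contribute at most $3\alpha^2\|f\|^2$. The operator $B^*B=(I-\Pi)P^{2t}(I-\Pi)$ has norm at most 4 on $L^\infty$, and $f>2^{mi}$ on the support of $f_i$. The other terms therefore contribute

$$2\sum_i\big\langle B^*B\min(f,2^{m(i-1)}),f_i\big\rangle\le8\sum_i2^{m(i-1)}\langle1,f_i\rangle\le2^{3-m}\|f\|^2 .$$

A general $f\ge0$ is a sum $\sum_{e\ge0}f^{(e)}$ of functions of this type with $f^{(e)}\le2^{-e}f$: take the successive non-zero binary digits of each value. This costs a factor 4 in the squared bound. Splitting a real function into positive and negative parts costs a further factor 2. With Equation 2, we obtain

$$\varepsilon^2/2<\|B\|^2\le24\alpha^2+2^{6-m}\le24\alpha^2+\varepsilon^2/4 .$$

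Hence $\alpha^2\ge\varepsilon^2/96$. ∎

We finish with an energy decrement of the kind used for weak regularity [19]. Let $k_i=d^s(m+1)^i$ for $i\ge0$. If some $k_i$-optimal partition has $\mathcal E>\varepsilon$, Lemma 10 gives $\mathcal D_{k_{i+1}}\le\mathcal D_{k_i}-\varepsilon^2/96$. By Lemma 9, $\mathcal D_{k_0}\le q/s$. So there is an $i\le96q/(s\varepsilon^2)$ for which every $k_i$-optimal partition has $\mathcal E\le\varepsilon$. For this $i$,

$$\log k_i\le s\log d+\frac{96\,q\log(m+1)}{s\,\varepsilon^2}.$$

Choosing $s=\big\lceil\varepsilon^{-1}\sqrt{96\,q\log(m+1)/\log d}\,\big\rceil$ yields

$$\log k_i\le\log d+\frac{20}\varepsilon\sqrt{q\log d\cdot\log(m+1)} .$$

Since $\log d\le C\log q$ and $\log(m+1)\le C\log\log(4/\varepsilon)$, Theorem 3 follows. ∎
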